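\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Qc}{\mathsf{Q}_{\alpha,\eps}}
\newcommand{\Rc}{\mathsf{R}_{\alpha,\eps}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\Prdim}{\mathsf{PRDIM}}
\newcommand{\PARITY}{\mathsf{PARITY}}
\newcommand{\THR}{\mathsf{THR}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
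\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The price of privacy in quantum PAC learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arunachalam, Grilo and Yuen defined PAC learning from quantum examples under pure differential privacy. They showed that, for a fixed error, its sample complexity matches the classical one up to constant factors. We ask whether these factors stay bounded as the error $\eps$ tends to zero, as they do without privacy.

They do not. For every concept class of representation dimension $d$, the sample complexity of $\alpha$-private quantum PAC learning is $\widetilde\Theta(d/\eps+d/(\alpha\sqrt\eps))$, whereas classically it is $\widetilde\Theta(d/(\alpha\eps))$. The tildes hide only powers of $\log(1/\eps)$. For parities and thresholds we determine the complexity up to universal constants, and for thresholds the quantum advantage is unbounded even when $\alpha=1$.

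Our main tool is a privacy amplification theorem. Purifying the quantum examples before measuring them turns a classical algorithm whose \emph{root-mean-square} privacy loss is $\alpha$ into a measurement whose \emph{worst-case} privacy loss is $\alpha$. The overhead does not depend on the dimension.

Finally, we show that the advantage requires entanglement. On large domains, a private learner that measures its examples one at a time needs as many examples as a classical one.
\end{abstract}

\section{Introduction}

A basic question in quantum learning theory is whether quantum data can be worth more than classical data. In the PAC model, a learner sees examples $(x,c(x))$, where $c$ is an unknown member of a concept class $\Cc$ and $x$ is drawn from an unknown distribution $D$. It must predict $c$ with error at most $\eps$ under $D$. In the quantum model of Bshouty and Jackson~\cite{BJ}, the learner instead holds copies of
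\[
\ket{\psi_{c,D}}=\sum_{x\in\{0,1\}^n}\sqrt{D(x)}\,\ket{x,c(x)}.
\]
For uniform $D$, such states can be very useful. For arbitrary $D$, Arunachalam and de Wolf~\cite{AdW} proved that they save at most a universal constant factor: the sample complexity is $\Theta(\VC(\Cc)/\eps)$ in both models. Salmon, Strelchuk and Gur~\cite{SSG} obtained a dependence of roughly $1/\sqrt\eps$ by giving the learner a unitary that prepares $\ket{\psi_{c,D}}$, together with its inverse. Isogai, Yoshida and Murao~\cite{IYM} showed that the inverse is needed.

A \emph{private} learner~\cite{KLNRS} must also be $\alpha$-differentially private~\cite{DMNS}: replacing one example may change the probability of any output by a factor of at most $e^\alpha$. Beimel, Nissim and Stemmer~\cite{BNS} showed that the classical sample complexity is then $d/(\alpha\eps)$, up to logarithmic factors in $1/\eps$, where $d=\Prdim(\Cc)$ is the probabilistic representation dimension. Arunachalam, Grilo and Yuen~\cite{AGY} introduced the quantum version, using the privacy notion of Aaronson and Rothblum~\cite{AR}. They proved a lower bound of $\Omega(d/\alpha)$ copies and concluded that the two private sample complexities agree up to constant factors. Their argument establishes this for each fixed $\eps$. A footnote there suggests recovering the dependence on $\eps$ by the classical method.

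In this paper we ask: \emph{when the error is small, does privacy cost as much with quantum examples as with classical ones?} To our knowledge this has not been studied. Related work concerns classical training data about quantum states~\cite{AQS} and the local model of privacy~\cite{AK}.

\paragraph{The role of the error parameter.}
The hard instances of PAC learning put mass about $1-\eps$ on an uninformative point. A classical example is then at total variation distance about $\eps$ from that point, while a quantum example is at trace distance about $\sqrt\eps$. Without privacy this makes no difference, since about $1/\eps$ copies are needed in either case. But the information that a private learner can release is limited by $\alpha$ times the sum of the single-copy distances, so here the square root could matter.

To distinguish two known states, one can exploit the square root by measuring each copy in the optimal basis and adding Laplace noise. A PAC learner faces two further difficulties. The useful basis depends on $D$, which is far too large an object to learn. Also, pure privacy demands multiplicative control of exponentially small probabilities, on all inputs and not only on genuine quantum examples.

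\paragraph{Our contributions.}
Let $\Qc(\Cc)$ and $\Rc(\Cc)$ denote the quantum and classical private sample complexities.
\begin{enumerate}
\item We show that for every concept class, up to powers of $\log(1/\eps)$,
\[
\Qc(\Cc)=\widetilde\Theta\Big(\frac d\eps+\frac d{\alpha\sqrt\eps}\Big),
\qquad\text{whereas}\qquad
\Rc(\Cc)=\widetilde\Theta\Big(\frac d{\alpha\eps}\Big).
\]
So when $\alpha\le\sqrt\eps$, quantum examples save a factor of about $1/\sqrt\eps$ for \emph{every} class. The largest possible gap between the two complexities is the power $3/2$.

\item For parities and thresholds on $n$ bits, whose classical complexity is $\Theta(n/(\alpha\eps))$, we prove
\[
\Qc(\PARITY_n)=\Theta\Big(\frac n\eps+\frac n{\alpha\sqrt\eps}\Big),\qquad
\Qc(\THR_n)=\Theta\Big(\frac1\eps+\frac n{\eps\ln(1+\alpha/\sqrt\eps)}\Big).
\]
The second formula gives an unbounded advantage already at $\alpha=1$.

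\item The upper bounds come from a general amplification theorem. Classical subsampling reduces a worst-case privacy loss $\sigma$ to $\alpha$ at the cost of a factor $O(1+\sigma/\alpha)$ in the sample size. We show that with quantum examples essentially the same cost suffices when $\sigma$ is only the root-mean-square loss over the sample. The guarantee holds for arbitrary entangled inputs. As a by-product, our learner tolerates malicious noise of rate $\Theta(\sqrt\eps)$, compared with $O(\eps)$ classically.

\item We show that learners using separable measurements lose the advantage once the domain has logarithmically many irrelevant variables. This includes the private learners built from quantum statistical queries in~\cite{AGY}. Thus privacy creates a polynomial gap between entangled and separable measurements in distribution-free PAC learning, where otherwise there is none.
\end{enumerate}

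\paragraph{Organization.}
Section~\ref{sec:prelim} contains definitions and the known results that we use. We prove the amplification theorem in Section~\ref{sec:amp} and construct our learners in Section~\ref{sec:learn}. Section~\ref{sec:lower} proves the lower bound and collects the consequences. Section~\ref{sec:sep} treats separable measurements.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $\alpha\in(0,1]$ and $\eps\in(0,1/20)$. To exclude trivial cases, concept classes have at least three members. All implied constants are universal. We use throughout the parameter
\begin{equation}\label{eq:eta}
\eta=\ln(1+\alpha/\sqrt\eps),\qquad\text{which satisfies}\qquad
\tfrac12\min\{1,\alpha/\sqrt\eps\}\le\eta\le\min\{\alpha/\sqrt\eps,\ \ln(1/\eps)\}.
\end{equation}

\paragraph{Quantum computing.}
Let $Z$ be a finite set, usually $\{0,1\}^n\times\{0,1\}$. A \emph{register} has state space $\C^Z$. An algorithm that takes $T$ registers and has classical output is described by a measurement $\{E_h\}$, with $E_h\succeq0$ and $\sum_hE_h=\id$. We identify a function on $Z^m$ with the corresponding diagonal operator on $m$ registers. The operator $S_{ij}$ swaps registers $i$ and $j$.

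\paragraph{The symmetric group.}
The action of permutations on $N$ registers gives the Schur--Weyl decomposition
\[
(\C^Z)^{\otimes N}=\bigoplus_{\lambda\vdash N}V_\lambda\otimes P_\lambda .
\]
Permutations act irreducibly on $P_\lambda$ and trivially on $V_\lambda$, which may be zero. The space $P_\lambda$ has an orthonormal basis $\{\ket\tau\}$ indexed by the standard Young tableaux of shape $\lambda$. The \emph{content} $\ct_\tau(k)$ is the column index minus the row index of the box containing $k$. The contents of $1,\dots,k$ determine the positions of these entries. We use two standard formulas; see~\cite{VO}.
\begin{itemize}
\item[(Y1)] The Jucys--Murphy element $X_k=\sum_{i<k}S_{ik}$ satisfies $X_k\ket\tau=\ct_\tau(k)\ket\tau$.
\item[(Y2)] Let $a=\ct_\tau(k+1)-\ct_\tau(k)$, and let $\tau'$ be $\tau$ with $k$ and $k+1$ exchanged. Then $S_{k,k+1}\ket\tau=a^{-1}\ket\tau+\sqrt{1-a^{-2}}\,\ket{\tau'}$. The second term vanishes if $\tau'$ is not standard.
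\end{itemize}
In particular, $S_{k,k+1}$ fixes $\ket\tau$ when $k$ and $k+1$ lie in the same row. We write $\lambda+e_j$ for the shape obtained by adding a box to row $j$ of $\lambda$.

\subsection{Private PAC learning}

\begin{definition}
A measurement $\{E_h\}$ on $T$ registers is \emph{$\alpha$-private}~\cite{AR,AGY} if $\bra\Psi E_h\ket\Psi\le e^\alpha\bra\Phi E_h\ket\Phi$ for all $h$ and all pure product states $\Psi,\Phi$ that differ in one register. It is \emph{strongly $\alpha$-private} if for all $h$ and $i\in[T]$ there is an operator $E_{h,i}$, acting as the identity on register $i$, such that
\[
e^{-\alpha/2}E_{h,i}\preceq E_h\preceq e^{\alpha/2}E_{h,i}.
\]
\end{definition}

Strong privacy gives the ratio $e^\alpha$ for any two states, mixed or entangled, that agree after one register is traced out. All our learners are strongly private, and our lower bounds assume only privacy.

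Write $\err_D(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$. An \emph{$(\alpha,\eps,\delta)$-private quantum learner} for $\Cc$ is an $\alpha$-private measurement with the following property. For all $c\in\Cc$ and all $D$, on input $\ket{\psi_{c,D}}^{\otimes T}$ it outputs $h:\{0,1\}^n\to\{0,1\}$ such that $\err_D(h)\le\eps$ with probability at least $1-\delta$. We let $\Qc(\Cc)$ be the least such $T$ for $\delta=1/4$, and define $\Rc(\Cc)$ in the same way for classical examples. The class $\THR_n$ consists of the functions $x\mapsto[x\ge t]$, where $x\in\{0,1\}^n$ is read as an integer.

\begin{definition}[\cite{BNS}]
A random set of hypotheses $\Hi$ \emph{$(\eps,\delta)$-represents} $\Cc$ if, for all $c\in\Cc$ and all $D$, it contains some $h$ with $\err_D(h)\le\eps$ with probability at least $1-\delta$. Its \emph{size} is the largest possible value of $\log_2|\Hi|$. The least size of a $(1/4,1/4)$-representation is $\Prdim(\Cc)$.
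\end{definition}

\begin{theorem}[\cite{KLNRS,BNS,FX,AdW}]\label{thm:known}
Let $d=\Prdim(\Cc)$.
\begin{enumerate}
\item $\Omega(d/(\alpha\eps))\le\Rc(\Cc)\le O(\min\{\log|\Cc|,\,d\log(1/\eps)\}/(\alpha\eps))$. The lower bound holds for all $\eps\le1/4$ and failure probability $1/3$.
\item $\Cc$ has an $(\eps/8,1/8)$-representation of size $O(d\log(1/\eps))$.
\item $d=\Omega(\VC(\Cc))$, and $\Prdim(\THR_n)=\Theta(n)$.
\item Even without privacy, a quantum learner for $\Cc$ needs $\Omega(\VC(\Cc)/\eps)$ copies.
\end{enumerate}
\end{theorem}

Item 2 is~\cite[Theorem 3.1]{FX} combined with error reduction for one-way protocols~\cite[Eq.~(2.2)]{FX}.

\section{Privacy amplification by purification}\label{sec:amp}

In this section we show that a weak stability property of a classical algorithm becomes differential privacy when the examples are quantum.

\begin{definition}
Let $\B$ be a randomized algorithm from $Z^m$ to a finite set $\Hi$. We call $\B$ \emph{$\sigma$-stable} if the following holds for each $h\in\Hi$, with $F(z)=\Pr[\B(z)=h]$. There are functions $F_1,\dots,F_m:Z^m\to(0,\infty)$, where $F_t$ does not depend on $z_t$, such that pointwise
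\begin{equation}\label{eq:stable}
\frac1m\sum_{t=1}^m\frac{(F-F_t)^2}{F_t}\le\sigma^2F .
\end{equation}
\end{definition}

One may think of $F_t$ as the probability of $h$ after the $t$th example is deleted. Then $\sigma$ is roughly the root mean square of the $m$ privacy losses. A stable algorithm may depend heavily on a few of its examples, and which examples these are may depend on $z$ and $h$.

\begin{theorem}\label{thm:amp}
Let $\B:Z^m\to\Hi$ be $\sigma$-stable with $\sigma\le\sqrt2$, let $\delta\in(0,1/2]$, and let
\[
T\ge800\Big(m+\frac{\sigma m+\ln(|\Hi|/\delta)}\alpha\Big).
\]
There is a strongly $\alpha$-private measurement on $T$ registers with the following property. For every unit vector $\psi\in\C^Z$, its output on $\psi^{\otimes T}$ is within total variation distance $2\delta$ of the output of $\B$ on $m$ independent samples from the distribution $|\braket z\psi|^2$.
\end{theorem}

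\subsection{The purification channel}

Let $\lambda\vdash N$ satisfy $\lambda_1-\lambda_2\ge m$. Call a tableau of shape $\lambda$ \emph{admissible} if its $m$ largest entries lie in the first row. To \emph{purify} a state on $V_\lambda\otimes P_\lambda$, replace the factor $P_\lambda$ by $\ket\tau$ for an admissible $\tau$, and keep the last $m$ registers.

This is the channel used for quantum purity amplification. It goes back to~\cite{CEM,KW} for qubits. In general dimension it is due to Li et al.~\cite{LFISC} for $m=1$, and it is analyzed for larger $m$ in~\cite{LTHC,SSW}. Those works study the fidelity of the output on inputs of the form $\rho^{\otimes N}$. We need a multiplicative comparison between $N=T$ and $N=T-1$ that holds for all inputs.

Let $F$ act on the last $m$ registers. By (Y2), the admissible tableaux span an irreducible representation of the permutations of $[N-m]$, and these permutations commute with $F$. By Schur's lemma, the operator
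\[
F_\lambda=(\id\otimes\bra\tau)\,F\,(\id\otimes\ket\tau)\quad\text{on }V_\lambda
\]
is the same for all admissible $\tau$. Purifying and then measuring $F$ is therefore described by $\widehat F^{(N)}=\bigoplus_\lambda F_\lambda\otimes\id$, where we set $F_\lambda=0$ if $\lambda_1-\lambda_2<m$. This operator commutes with all permutations.

For $\lambda\vdash T-1$, let $W_\lambda=V_\lambda\otimes P_\lambda\otimes\C^Z$ be the subspace of $T$ registers in which the first $T-1$ have shape $\lambda$.

\begin{lemma}\label{lem:key}
Let $F\ge0$ satisfy~\eqref{eq:stable} with $\sigma\le\sqrt2$. Suppose that $T\ge4m$ and $\Delta:=(16\sigma m+34)/T\le1/2$. Let $\lambda\vdash T-1$ satisfy $\lambda_1-\lambda_2\ge T/2$. Then on $W_\lambda$,
\[
e^{-4\Delta}\,\widehat F^{(T-1)}\otimes\id\ \preceq\ \widehat F^{(T)}\ \preceq\ e^{4\Delta}\,\widehat F^{(T-1)}\otimes\id .
\]
\end{lemma}

\begin{proof}
We write the two quadratic forms as expectations of $F$ in two vectors $\xi$ and $\zeta$. We then compute $\zeta-\xi$ exactly. Up to a normalization term, it is a sum of $m$ small vectors, the $t$th of which is almost invisible to $F_t$.

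Put $r=T-1-m$ and $J=\{r+1,\dots,T-1\}$. From now on $F$ acts on the registers in $J$, and we index the functions $F_t$ by $t\in J$. Let $\mu\vdash r$ be $\lambda$ with $m$ boxes removed from its first row. Set $g=4/T$, so that $mg\le1$ and $\mu_1-\mu_2\ge1/g$.

\medskip\noindent\emph{Step 1: the two vectors.}
Both operators in the lemma commute with the permutations of $[T-1]$. So they preserve $W_\lambda$ and act as the identity on $P_\lambda$. It suffices to compare them on vectors $\xi\in V_\lambda\otimes\ket\tau\otimes\C^Z$, for one admissible $\tau$. This subspace is a joint eigenspace of $X_1,\dots,X_{T-1}$. Hence, in the decomposition of all $T$ registers,
\[
\xi=\sum_j\xi_j,\qquad \xi_j=u_j\otimes\ket{\tau_j},\qquad u_j\in V_{\lambda+e_j}.
\]
Here $j$ ranges over the rows to which a box can be added, and $\tau_j$ is $\tau$ with $T$ added to row $j$.

Let $\tau'_j$ be the tableau of shape $\lambda+e_j$ that agrees with $\tau$ on $1,\dots,r$, has $r+1$ in row $j$, and has $r+2,\dots,T$ in the first row. It is standard because $\mu_1>\mu_2$, and it is admissible. Let $\pi$ move register $r+1$ to position $T$ and shift registers $r+2,\dots,T$ down by one. Define
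\[
\zeta_j=\pi\,(u_j\otimes\ket{\tau'_j}),\qquad
Y=\sum_{i\le r}S_{iT},\qquad y_j=\mu_j+1-j,\qquad a_j=y_1-y_j .
\]
The numbers $y_j$ are distinct, and $a_j-1\ge1/g$ for $j\ge2$. Let $\Pi_j$ be the spectral projector of $Y$ for the eigenvalue $y_j$. We have the following properties.
\begin{itemize}
\item[(a)] $Y\zeta_j=y_j\zeta_j$.
\item[(b)] The vectors $\xi$ and $\zeta_j$ are fixed by all permutations of $J$. The vector $\zeta_1=\xi_1$ is fixed by all permutations of $J\cup\{T\}$.
\item[(c)] For $j\ge2$ and $t\in J$, the vector $w_{j,t}=(S_{tT}-1/a_j)\zeta_j$ satisfies $Yw_{j,t}=y_1w_{j,t}$.
\end{itemize}
Property (a) is (Y1), since $\pi X_{r+1}\pi^{-1}=Y$. Property (b) follows from (Y2). For $t=r+1$, property (c) is (Y2) applied to $\tau'_j$ with $k=r+1$, because the exchanged tableau has $r+1$ in the first row. For other $t$, apply $S_{r+1,t}$, which fixes $\zeta_j$ and commutes with $Y$.

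Let $\zeta=\sum_j\zeta_j$. By construction, $\bra{\zeta_j}F\ket{\zeta_j}=\bra{u_j}F_{\lambda+e_j}\ket{u_j}$. Since $F$ commutes with $Y$, it has no matrix elements between different $\zeta_j$. Therefore
\begin{equation}\label{eq:pq}
p^2:=\bra\xi F\ket\xi=\bra\xi\widehat F^{(T-1)}\otimes\id\ket\xi,\qquad
q^2:=\bra\zeta F\ket\zeta=\bra\xi\widehat F^{(T)}\ket\xi ,
\end{equation}
where $p,q\ge0$. Properties (a)--(c) and Eq.~\eqref{eq:pq} remain true if each $\zeta_j$ with $j\ge2$ is multiplied by a phase.

\medskip\noindent\emph{Step 2: an exact formula.}
Fix $j\ge2$ and write $a=a_j$. Let
\[
Y'=\sum_{t\in J}S_{tT},\qquad w=\sum_{t\in J}w_{j,t}=Y'\zeta_j-\frac ma\zeta_j,\qquad b_j=\frac a{(a-1)(a+m)} .
\]
For distinct $t,t'\in J$ we have $S_{tT}S_{t'T}=S_{t'T}S_{tt'}$. So (b) gives $(Y')^2\zeta_j=m\zeta_j+(m-1)Y'\zeta_j$, and hence
\[
Y'w=\frac m{ab_j}\zeta_j+\Big(m-1-\frac ma\Big)w .
\]
Since $w\perp\zeta_j$ by (a) and (c), this also gives $\|w\|^2=\bra{\zeta_j}Y'\ket w=\frac m{ab_j}\|\zeta_j\|^2$. Now $X_T=Y+Y'$ and $a+m-1-m/a=1/b_j$, so
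\[
(X_T-y_j)\zeta_j=\frac ma\zeta_j+w,\qquad
(X_T-y_j)w=\frac1{b_j}\Big(\frac ma\zeta_j+w\Big).
\]
Thus $\zeta_j-b_jw$ lies in the $y_j$-eigenspace of $X_T$.

This vector is obtained from $u_j\otimes\ket{\tau'_j}$ by a linear combination of permutations of $J\cup\{T\}$. So it lies in $u_j\otimes P_{\lambda+e_j}$, and its eigenvalues under $X_1,\dots,X_r$ are those of $\tau$. The only tableau of shape $\lambda+e_j$ that agrees with $\tau$ on $1,\dots,r$ and gives $T$ the content $y_j$ is $\tau_j$. Hence $\zeta_j-b_jw$ is a multiple of $\xi_j$. Comparing norms and adjusting the phase of $\zeta_j$, we obtain
\[
\xi_j=\gamma_j\Big(\zeta_j-b_j\sum_{t\in J}w_{j,t}\Big),\qquad \gamma_j=(1+mb_j/a_j)^{-1/2}.
\]
Summing over $j$ gives
\begin{equation}\label{eq:diff}
\zeta-\xi=A\zeta+\sum_{t\in J}B_t\zeta,\qquad
A=\sum_{j\ge2}(1-\gamma_j)\Pi_j,\qquad
B_t=\sum_{j\ge2}\gamma_jb_j\Big(S_{tT}-\frac1{a_j}\Big)\Pi_j .
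\end{equation}
Both $b_j$ and $1/a_j$ are at most $g$, and the $\Pi_j$ are mutually orthogonal. So $\|A\|\le mg^2/2\le g/2$ and $\|B_t\|\le2g$. The operator $A$ commutes with $F$. The operator $B_t$ acts only on $[r]\cup\{t,T\}$, so it commutes with $F_t$.

\medskip\noindent\emph{Step 3: near orthogonality.}
We claim that for $\omega\in\{\xi,\zeta\}$,
\begin{equation}\label{eq:orth}
|\bra\omega F_tB_t\ket\zeta|\le2g^2\,\|F_t^{1/2}\omega\|\,\|F_t^{1/2}\zeta\| .
\end{equation}
Note that $F_t$ commutes with $S_{tT}$ and with every $\Pi_j$. By (c), $B_t\zeta$ lies in the range of $\Pi_1$. Using $S_{tT}\zeta_1=\zeta_1$, we get
\[
\bra\zeta F_tB_t\ket\zeta=\bra{\zeta_1}F_tB_t\ket\zeta=\sum_{j\ge2}\gamma_jb_j(1-1/a_j)\bra{\zeta_1}F_t\ket{\zeta_j}=0 .
\]
For $\omega=\xi$, let $Q_t=S_{tT}\Pi_1S_{tT}$. This is the spectral projector of $\sum_{i\le r}S_{it}$ for the eigenvalue $y_1$. We have $Q_t\xi=\xi$, by (Y1) for $t=r+1$ and then by (b) for all $t\in J$. By (a) and (c), $\Pi_1S_{tT}\zeta_j=w_{j,t}$ for $j\ge2$, so
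\[
Q_tw_{j,t}=S_{tT}\Pi_1\Big(\zeta_j-\frac1{a_j}S_{tT}\zeta_j\Big)=-\frac1{a_j}S_{tT}w_{j,t}.
\]
Hence $Q_tB_t\zeta=B'_t\zeta$, where $B'_t=-S_{tT}B_t\sum_{j\ge2}\Pi_j/a_j$. This operator has norm at most $2g^2$ and commutes with $F_t$. Since $\bra\xi F_tB_t\ket\zeta=\bra\xi F_tB'_t\ket\zeta$, the claim follows.

\medskip\noindent\emph{Step 4: using stability.}
Pointwise, $F_t\le2F+(F-F_t)^2/F_t$. So~\eqref{eq:stable} implies $\sum_tF_t\le4mF$. Let $\omega\in\{\xi,\zeta\}$ and $s=\|F^{1/2}\omega\|$. By the Cauchy--Schwarz inequality, \eqref{eq:stable} and~\eqref{eq:orth},
\begin{align*}
|\bra\omega FA\ket\zeta|&\le(g/2)\,sq,\\
\sum_t|\bra\omega F_tB_t\ket\zeta|&\le2g^2\cdot4m\,sq\le8g\,sq,\\
\sum_t|\bra\omega(F-F_t)B_t\ket\zeta|&\le2g\sum_t\|F_t^{-1/2}(F-F_t)\omega\|\,\|F_t^{1/2}\zeta\|\le4g\sigma m\,sq .
\end{align*}
By~\eqref{eq:diff}, these bounds add up to $|\bra\omega F\ket{\zeta-\xi}|\le\Delta sq$. Therefore
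\[
|q^2-p^2|=\big|\mathrm{Re}\,\bra{\zeta+\xi}F\ket{\zeta-\xi}\big|\le\Delta q(p+q),
\]
and so $|p-q|\le\Delta q$. As $\Delta\le1/2$, this gives $e^{-4\Delta}p^2\le q^2\le e^{4\Delta}p^2$. By~\eqref{eq:pq}, the lemma follows.
\end{proof}

\subsection{The private measurement}

Lemma~\ref{lem:key} needs a long first row. On other inputs we switch gradually to a uniformly random output.

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
For real $k\ge0$ define
\[
\tilde\theta(k)=\frac1{1+\delta e^{\alpha k/12}},\qquad
\theta(k)=\max\{0,\ \tilde\theta(k)-\delta/|\Hi|\}.
\]
Then $\theta(0)\ge1-2\delta$. By the choice of $T$, we also have $\theta(k)=0$ for $k\ge T/5$. For $N\in\{T-1,T\}$, consider the following measurement on $N$ registers.
\begin{enumerate}
\item Measure the shape $\lambda\vdash N$, and let $k=N-\lambda_1$.
\item With probability $1-\theta(k)$, output a uniformly random element of $\Hi$.
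\item Otherwise purify, measure the $m$ remaining registers in the computational basis, and run $\B$ on the outcome.
\end{enumerate}
The last step is well defined, because $k<T/5$ implies $\lambda_1-\lambda_2\ge N-2k\ge T/2$. Our measurement is the one with $N=T$. On $\psi^{\otimes T}$ the shape is always $(T)$, and purification returns $\psi^{\otimes m}$. This proves the claim about the output.

For privacy, fix $h$ and let $F(z)=\Pr[\B(z)=h]$. The measurement operator for $h$ is
\[
E^{(N)}=\bigoplus_{\lambda\vdash N}G(N-\lambda_1,F_\lambda)\otimes\id,\qquad
\text{where}\quad G(k,f)=\theta(k)f+\frac{1-\theta(k)}{|\Hi|}.
\]
We have $\tilde\theta\le\theta+\delta/|\Hi|$ and $\delta/2\le1-\tilde\theta\le1-\theta$. So for $f\in[0,1]$, wherever $\theta$ is differentiable,
\[
|\partial_kG|\le\frac\alpha{12}\tilde\theta(1-\tilde\theta)\Big(f+\frac1{|\Hi|}\Big)
\le\frac\alpha{12}\Big(\tilde\theta f+\frac{1-\tilde\theta}{|\Hi|}\Big)\le\frac\alpha4G .
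\]
Thus $G(k+1,f)$ and $G(k,f)$ are within a factor $e^{\alpha/4}$ of each other.

We compare $E^{(T)}$ with $E^{(T-1)}\otimes\id$ on each subspace $W_\lambda$, which both operators preserve. Let $k=T-1-\lambda_1$. The shapes $\lambda+e_j$ that occur in $W_\lambda$ have $k$ or $k+1$ boxes outside the first row. If $k\ge T/5$, both operators equal $\id/|\Hi|$ on $W_\lambda$.

If $k<T/5$, then on $W_\lambda$ the operator $E^{(T)}$ is within a factor $e^{\alpha/4}$ of $G(k,\widehat F^{(T)})$ in the semidefinite order. Lemma~\ref{lem:key} applies, and $4\Delta\le\alpha/4$ by the choice of $T$. So $G(k,\widehat F^{(T)})$ is in turn within a factor $e^{\alpha/4}$ of $G(k,\widehat F^{(T-1)}\otimes\id)=E^{(T-1)}\otimes\id$.

This proves strong privacy for register $T$. It follows for the other registers because $E^{(T)}$ commutes with permutations.
\end{proof}

\section{Learning concept classes privately}\label{sec:learn}

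The generic classical private learner~\cite{KLNRS} is the exponential mechanism of McSherry and Talwar~\cite{MT}, scored by the number of mistakes. A good hypothesis errs on only an $\eps$ fraction of the sample. Its root-mean-square sensitivity is therefore about $\sqrt\eps$ times its worst-case sensitivity. To obtain this saving for all hypotheses, we use a square root in the score.

\subsection{A square-root exponential mechanism}

For a sample $z\in Z^m$, let $M_h(z)$ be the number of examples that $h$ labels wrongly. Let $\kappa=\eps m$, and recall $\eta$ from~\eqref{eq:eta}. The algorithm $\B_\Hi$ outputs $h\in\Hi$ with probability proportional to
\[
w_h(z)=\exp\Big(-2\eta\sqrt{\kappa\,(\kappa+M_h(z))}\Big).
\]

\begin{lemma}\label{lem:stable}
If $\eps m\ge1$, then $\B_\Hi$ is $\sqrt2\,\alpha$-stable.
\end{lemma}

\begin{proof}
Fix $z$. Deleting the $t$th example, with $\kappa$ unchanged, multiplies $w_h$ by some factor $1+x_{h,t}$. If $h$ is correct on that example, then $x_{h,t}=0$. Otherwise $M_h\ge1$, and
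\[
0\le x_{h,t}\le\exp\Big(\eta\sqrt{\tfrac\kappa{\kappa+M_h-1}}\Big)-1\le(e^\eta-1)\sqrt{\tfrac\kappa{\kappa+M_h-1}} .
\]
Here we used concavity of the square root and then convexity of the exponential. There are $M_h$ such indices $t$, and $\kappa\ge1$, so
\[
\sum_tx_{h,t}^2\le(e^\eta-1)^2\kappa=\alpha^2m .
\]
Let $\bar x_t$ be the mean of $x_{h',t}$ over $h'\sim\B_\Hi(z)$. By Jensen's inequality, $\sum_t\bar x_t^2\le\alpha^2m$ as well.

Let $F$ be the probability of $h$, and let $F_t$ be its probability after the $t$th example is deleted. Then $F_t=F(1+x_{h,t})/(1+\bar x_t)$, and so
\[
\sum_t\frac{(F-F_t)^2}{F_t}=F\sum_t\frac{(x_{h,t}-\bar x_t)^2}{(1+x_{h,t})(1+\bar x_t)}\le F\sum_t(x_{h,t}^2+\bar x_t^2)\le2\alpha^2mF. \qedhere
\]
\end{proof}

\subsection{Learning with a finite hypothesis class}

\begin{theorem}\label{thm:upper}
Let $\Hi$ be a finite hypothesis class, let $\delta\le1/4$, and put $v=\min\{\ln|\Hi|,\ \VC(\Hi)\ln(1/\eps)\}$. There is a strongly $\alpha$-private measurement on
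\[
T=O\Big(\frac{v+\ln(1/\delta)}\eps+\frac{\ln(|\Hi|/\delta)}{\eps\eta}\Big)
\]
registers with the following property. If some $h^*\in\Hi$ has $\err_D(h^*)\le\eps/8$, then on input $\ket{\psi_{c,D}}^{\otimes T}$ it outputs $h\in\Hi$ with $\err_D(h)\le\eps$, with probability at least $1-\delta$. If $c\in\Hi=\THR_n$, one can take $v=1$.
\end{theorem}

\begin{proof}
Let $m$ be a sufficiently large constant times the expression in the bound on $T$. Call $h$ \emph{bad} if $\err_D(h)>\eps$. We claim that, with probability at least $1-\delta/4$, a sample of $m$ classical examples satisfies
\begin{equation}\label{eq:good}
M_{h^*}\le\eps m/4\qquad\text{and}\qquad M_h\ge\eps m/2\quad\text{for all bad }h\in\Hi .
\end{equation}
By Chernoff bounds, the first condition fails with probability at most $e^{-\eps m/24}$. The second fails for a given bad $h$ with probability at most $e^{-\eps m/8}$. A union bound proves the claim when $v=\ln|\Hi|$. For the other value of $v$, the relative deviation bound~\cite[Appendix A3]{BEHW} says that $O((\VC(\Hi)\ln(1/\eps)+\ln(1/\delta))/\eps)$ examples give the second condition with probability $1-\delta/8$. For thresholds, the error sets of the bad hypotheses on each side of $c$ are nested, so a union bound over two hypotheses suffices.

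Under~\eqref{eq:good}, every bad $h$ satisfies
\[
w_h/w_{h^*}\le\exp\big(-2\eta\kappa(\sqrt{3/2}-\sqrt{5/4})\big)\le e^{-\eta\eps m/5}.
\]
So $\B_\Hi$ outputs a bad hypothesis with probability at most $|\Hi|e^{-\eta\eps m/5}\le\delta/4$.

Now apply Theorem~\ref{thm:amp} to $\B_\Hi$, with $\delta/4$ in place of $\delta$. The total failure probability is at most $\delta$. By Lemma~\ref{lem:stable}, the number of registers is $O(m+\ln(|\Hi|/\delta)/\alpha)$. This is $O(m)$, because $\eps\eta\le\alpha$.
\end{proof}

Taking $\Hi=\Cc$ gives a proper learner for every finite class. Classically, the corresponding bound is $O(\ln(|\Cc|/\delta)/(\alpha\eps))$.

\section{Representation dimension}\label{sec:lower}

Beimel, Nissim and Stemmer~\cite[Lemma 3.16]{BNS} obtain a representation by running a private learner repeatedly on an uninformative database. The quantum lower bound in~\cite{AGY} follows the same plan, and so does ours. What we need is a sharp estimate of how much the output distribution can change between two nearby pure states. A hybrid argument is sharp for $\alpha\le\sqrt\eps$. For larger $\alpha$ we improve it by complex interpolation.

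\begin{lemma}\label{lem:circles}
Fix an $\alpha$-private measurement on $T$ registers and a set of outputs. Let $P_u$ be the probability of this set on input $u^{\otimes T}$. If the unit vectors $\phi,\psi$ satisfy $|\braket\phi\psi|^2\ge1-4\eps$, then:
\begin{enumerate}
\item $P_\psi\le e^{4\alpha\sqrt\eps\,T}P_\phi$;
\item if $\alpha\ge\sqrt\eps$, then $P_\psi\le e^{67\eps T}P_\phi^{1/L}$, where $L=1+\ln(\alpha/\sqrt\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the measurement operator of the set. Fixing pure states in all registers but one leaves a one-register operator $E'$. By privacy, its extreme eigenvalues satisfy $\lambda_{\max}\le e^\alpha\lambda_{\min}$. If $u$ is at trace distance $\beta$ from $\phi$, then
\[
\bra uE'\ket u-\bra\phi E'\ket\phi\le\beta(\lambda_{\max}-\lambda_{\min})\le2\alpha\beta\bra\phi E'\ket\phi .
\]
Replacing the registers one at a time gives
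\begin{equation}\label{eq:hybrid}
P_u\le e^{2\alpha\beta T}P_\phi .
\end{equation}
For $u=\psi$ we have $\beta\le2\sqrt\eps$, which proves the first claim.

For the second claim, write $\psi$ as a multiple of $\phi+z_0\phi^\perp$, where $\phi^\perp$ is a unit vector orthogonal to $\phi$. Then $|z_0|^2\le4\eps/(1-4\eps)\le9\eps$. Consider the polynomial
\[
f(z)=\bra\chi E^{1/2}\big(\ket\phi+z\ket{\phi^\perp}\big)^{\otimes T},
\]
where the unit vector $\chi$ is chosen to maximize $|f(z_0)|$. Thus $|f(z_0)|^2\ge P_\psi$. Let $K(r)=\max_{|z|\le r}|f(z)|^2$. The vector $\phi+z\phi^\perp$ has squared norm $1+|z|^2$, and its normalization is within trace distance $|z|$ of $\phi$. So~\eqref{eq:hybrid} gives
\[
K(r)\le e^{r^2T}\min\{1,\ e^{2\alpha rT}P_\phi\}.
\]
Take $r_0=3\eps/\alpha$, $r_1=3\sqrt\eps$ and $r_2=er_1$. Then $r_0\le r_1$ and $\ln(r_2/r_0)=L$. Moreover, $K(r_0)\le e^{15\eps T}P_\phi$ and $K(r_2)\le e^{67\eps T}$. Hadamard's three-circles theorem now gives
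\[
P_\psi\le K(r_1)\le K(r_0)^{1/L}K(r_2)^{1-1/L}\le e^{67\eps T}P_\phi^{1/L}. \qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every concept class $\Cc$, with $d=\Prdim(\Cc)$,
\[
\Omega\Big(\frac{\VC(\Cc)}\eps+\frac d{\eps\ln(1+\alpha/\sqrt\eps)}\Big)\ \le\ \Qc(\Cc)\ \le\ O\Big(\Big(\frac d\eps+\frac d{\alpha\sqrt\eps}\Big)\log\frac1\eps\Big).
\]
In particular, $\Qc(\Cc)=\widetilde\Theta(d/\eps+d/(\alpha\sqrt\eps))$.
\end{theorem}

\begin{proof}
For the upper bound, draw $\Hi$ from the representation in Theorem~\ref{thm:known}(2), and apply Theorem~\ref{thm:upper} with $\delta=1/8$. The choice of $\Hi$ does not depend on the data, so privacy is preserved. The stated bound follows from~\eqref{eq:eta}.

For the lower bound, the first term is Theorem~\ref{thm:known}(4). To prove the second, let $\A$ be an $(\alpha,\eps,1/4)$-private learner that uses $T$ copies. We first show that
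\begin{equation}\label{eq:const}
\eps T=\Omega(1)\qquad\text{and}\qquad\eps\eta T=\Omega(1).
\end{equation}
Since $|\Cc|\ge3$, some two concepts agree at a point $x_0$ and differ at a point $x_1$. Put mass $1-4\eps$ on $x_0$ and mass $4\eps$ on $x_1$. Let $\phi$ be the basis state of $x_0$ with the common label. For each of the two concepts $c$, the event $h(x_1)=c(x_1)$ has probability at least $3/4$ on the quantum examples of $c$. For one of them, it has probability at most $1/2$ on $\phi^{\otimes T}$. So Lemma~\ref{lem:circles}(1) gives $e^{4\alpha\sqrt\eps T}\ge3/2$. Comparing trace distances gives $1/4\le\sqrt{1-(1-4\eps)^T}\le\sqrt{4\eps T}$. Together with~\eqref{eq:eta}, these imply~\eqref{eq:const}.

Now fix any $c\in\Cc$ and any $D$. Let $D'$ return $x_0$ with probability $1-4\eps$, and a sample from $D$ otherwise. Put $\psi=\psi_{c,D'}$ and $\phi=\ket{x_0,c(x_0)}$, so that $|\braket\phi\psi|^2\ge1-4\eps$. Consider the event $\err_D(h)\le1/4$. It is implied by $\err_{D'}(h)\le\eps$, so $P_\psi\ge3/4$.

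If $\alpha\le\sqrt\eps$, apply Lemma~\ref{lem:circles}(1) and use $\alpha\sqrt\eps\le2\eps\eta$. Otherwise apply Lemma~\ref{lem:circles}(2) and use $L\le3\eta$. In both cases~\eqref{eq:const} absorbs the factor $3/4$, and we get
\[
P_\phi\ge p:=e^{-C\eps\eta T}
\]
for a universal constant $C$.

Run $\A$ independently $\lceil2/p\rceil$ times on each of $\ket{x_0,0}^{\otimes T}$ and $\ket{x_0,1}^{\otimes T}$, and let $\Hi$ be the set of outputs. The distribution of $\Hi$ does not depend on $c$ or $D$. With probability at least $1-e^{-2}>3/4$, it contains some $h$ with $\err_D(h)\le1/4$. Hence $d\le\log_2(2\lceil2/p\rceil)=O(\eps\eta T)$, which is the lower bound.

The last sentence of the theorem follows from the upper bounds on $\eta$ in~\eqref{eq:eta}.
\end{proof}

For several classes, Theorem~\ref{thm:upper} with $\Hi=\Cc$ meets this lower bound with no logarithmic loss.

\begin{corollary}\label{cor:tight}
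\begin{enumerate}
\item If $\log|\Cc|=O(\VC(\Cc))$, as for $\PARITY_n$, then
\[
\Qc(\Cc)=\Theta\Big(\frac{\VC(\Cc)}\eps+\frac{\VC(\Cc)}{\alpha\sqrt\eps}\Big)\qquad\text{and}\qquad\Rc(\Cc)=\Theta\Big(\frac{\VC(\Cc)}{\alpha\eps}\Big).
\]
\item $\Qc(\THR_n)=\Theta(1/\eps+n/(\eps\eta))$. For $\alpha=1$, this is smaller than $\Rc(\THR_n)$ by a factor $\Theta(\min\{n,\log(1/\eps)\})$.
\item Every class satisfies $\Rc(\Cc)=O(Q^{3/2}\log(2Q))$, where $Q=\Qc(\Cc)$. The exponent $3/2$ is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two items follow from Theorems~\ref{thm:known}, \ref{thm:upper} and~\ref{thm:main}, since $1/\eps+1/(\eps\eta)=\Theta(1/\eps+1/(\alpha\sqrt\eps))$. For the third, $Q=\Omega(d/(\alpha\sqrt\eps))$ gives $\Rc(\Cc)=O(Q\,\eps^{-1/2}\log(1/\eps))$, and we also have $1/\eps=O(Q)$. Conversely, take parities on two bits and $\alpha=\sqrt\eps$. The two complexities are then $\Theta(\eps^{-1})$ and $\Theta(\eps^{-3/2})$.
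\end{proof}

In particular, the classical bound $\Omega(d/(\alpha\eps))$ fails for quantum examples. The constant factors in the equivalence of~\cite{AGY} must depend on $\eps$.

\subsection{Connections to malicious noise}

Our learner relies on the purity of its examples, but it does not need them to be perfect. In the \emph{malicious noise} model with rate $\nu$, each copy is selected independently with probability $\nu$. An adversary who knows $c$ and $D$ then replaces the selected registers by an arbitrary joint state. Kearns and Li~\cite{KL} showed that classical learning requires $\nu=O(\eps)$. The standard implication from privacy to robustness (see, e.g.,~\cite{GH}) gives the quantum rate.

\begin{corollary}
Every class $\Cc$ can be learned to error $\eps$, with probability $3/4$, from $O(\log|\Cc|/\eps)$ quantum examples with malicious noise of rate $\Omega(\sqrt\eps)$. No number of copies suffices at rate $3\sqrt\eps$.
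\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $\Hi=\Cc$, $\alpha=\sqrt\eps$ and $\delta=1/(16|\Cc|)$. Then $T\le C\ln(4|\Cc|)/\eps$ for a constant $C$. Suppose that $b$ registers are corrupted. Restoring them one at a time and using strong privacy bounds the failure probability by $\delta e^{\alpha b}$. The mean of this bound is at most $\delta e^{2\alpha\nu T}$, which is at most $1/4$ when $\nu\le\sqrt\eps/(2C)$.

For the converse we use the argument of~\cite{KL}. Let $\psi_1,\psi_2$ be the density matrices of the two-point examples used to prove~\eqref{eq:const}. Their trace distance is $\beta\le\sqrt{8\eps}$, so $\psi_1-\psi_2=\beta(\rho_2-\rho_1)$ for some states $\rho_1,\rho_2$. At rate $\nu=\beta/(1+\beta)$, the two states $(1-\nu)\psi_i+\nu\rho_i$ coincide. So no learner succeeds on both with probability above $1/2$. An adversary with a larger rate can simulate this one.
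\end{proof}

\section{Private learning with separable measurements}\label{sec:sep}

The private learners in~\cite{AGY} simulate quantum statistical queries, so they measure one copy at a time. That paper also asks whether entanglement is needed for quantum learning. Arunachalam, Havl\'\i\v cek and Schatzki~\cite{AHS} study this question for exact learning under the uniform distribution. In distribution-free PAC learning without privacy, measuring each copy in the computational basis is already optimal~\cite{AdW}. We now show that privacy changes this.

Call a learner \emph{separable} if each $E_h$ is a nonnegative combination of projectors onto product states. This includes all adaptive strategies that measure one copy at a time. Let $\Cc^{(\ell)}$ be the class of functions $(x,u)\mapsto c(x)$, where $c\in\Cc$ and $u\in\{0,1\}^\ell$.

The proof combines two known ideas. Random subset states resemble Haar-random states~\cite{GB,JMW}, and single-copy measurements cannot detect the purity of a Haar-random state~\cite{CCHL}. We give a direct argument.

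\begin{theorem}\label{thm:sep}
There is a constant $C$ such that the following holds. Let $\Cc$ be a class on $\{0,1\}^n$. Suppose that $\Cc^{(\ell)}$ has a separable $(\alpha,\eps,1/4)$-private quantum learner with $T$ copies, and that $\ell\ge C\log(nT/\eps)$. Then $\Cc$ has a classical $(\alpha,4\eps,1/3)$-private learner with $T$ examples. In particular, $T=\Omega(\Prdim(\Cc)/(\alpha\eps))$.
\end{theorem}

\begin{proof}
The classical learner appends a uniformly random $u$ to each example and simulates the quantum learner on the resulting basis states. It obtains a hypothesis $h$, and outputs the function that maps $x$ to the majority of $h(x,u)$ over $u$. This learner is $\alpha$-private.

Fix $c$ and $D$. Let $p$ be the distribution of the padded labelled examples, and let $\rho=\sum_zp(z)\ket z\bra z$. Let $E$ be the sum of the $E_h$ over all $h$ with error greater than $2\eps$ under $p$. Taking the majority at most doubles the error, so it suffices to prove $\Tr(E\rho^{\otimes T})\le1/3$.

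Set $s=\lfloor2^{\ell/2}/32\rfloor$. For $C$ large enough, $s\ge10^4T^2$ and $2^{(n+\ell+1)T}e^{-\eps s/4}\le0.01$. Draw $z_1,\dots,z_s$ independently from $p$, and put
\[
\ket\Psi=s^{-T/2}\sum_{\substack{i_1,\dots,i_T\in[s]\\ \text{distinct}}}\ket{z_{i_1},\dots,z_{i_T}} .
\]
We bound $\Exp\bra\Psi E\ket\Psi$ from below and from above.

For a product vector $v=v_1\otimes\dots\otimes v_T$, we have $\braket v\Psi=s^{-T/2}\sum_{|I|=T}f(z_I)$. Here $I$ ranges over subsets of $[s]$, and $f(z_1,\dots,z_T)=\sum_\pi\prod_i\braket{v_i}{z_{\pi(i)}}$ is a symmetric function. Every cross term is nonnegative, because
\[
\Exp\big[f(z_I)\overline{f(z_{I'})}\big]=\Exp\,\big|\Exp[f(z_I)\mid z_{I\cap I'}]\big|^2 .
\]
Each diagonal term equals $T!\per(G)$, where $G_{ij}=\bra{v_i}\rho\ket{v_j}$. Since $G\succeq0$, Marcus's inequality~\cite{Marcus} gives $\per(G)\ge\prod_iG_{ii}=\bra v\rho^{\otimes T}\ket v$. Also, $s^{-T}\binom sTT!\ge1-T^2/s$. As $E$ is separable, it follows that
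\begin{equation}\label{eq:seplower}
\Exp\bra\Psi E\ket\Psi\ge0.99\,\Tr(E\rho^{\otimes T}).
\end{equation}

For the upper bound, suppose first that the $z_i$ are distinct. Then $\psi=s^{-1/2}\sum_i\ket{z_i}$ is the quantum example for the uniform distribution on these $s$ points. Moreover, $\|\Psi\|\le1$ and $\|\Psi-\psi^{\otimes T}\|\le T/\sqrt s$. So replacing $\Psi$ by $\psi^{\otimes T}$ changes the expectation of $E$ by at most $0.02$.

On $\psi^{\otimes T}$, the output errs on more than $\eps s$ of the points with probability at most $1/4$. By a Chernoff bound, a fixed $h$ with error above $2\eps$ under $p$ errs on at most $\eps s$ of the points with probability at most $e^{-\eps s/4}$. On any input, $h$ is output with probability at most $\Tr E_h$, and $\sum_h\Tr E_h=2^{(n+\ell+1)T}$. So the samples with distinct points contribute at most $0.02+0.25+0.01$ to $\Exp\bra\Psi E\ket\Psi$.

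Now suppose that exactly $j\ge1$ of the $z_i$ repeat an earlier one. Since $p(z)\le2^{-\ell}$ for all $z$, this has probability at most $(s^22^{-\ell})^j\le2^{-10j}$. The squares of the multiplicities sum to at most $s+2j^2$. All coefficients of $\Psi$ are nonnegative, so
\[
\|\Psi\|^2\le\Big\|s^{-1/2}\sum_i\ket{z_i}\Big\|^{2T}\le(1+2j^2/s)^T\le e^{Tj\sqrt{2/s}}\le e^j ,
\]
where we used $\ln(1+x)\le\sqrt x$. These samples contribute at most $\sum_{j\ge1}(e/1024)^j<0.01$.

Altogether $\Exp\bra\Psi E\ket\Psi\le0.29$. By~\eqref{eq:seplower}, $\Tr(E\rho^{\otimes T})<1/3$. The last claim follows from Theorem~\ref{thm:known}(1).
\end{proof}

\begin{corollary}
There is a constant $C'$ such that, for $n\ge C'\log(1/(\alpha\eps))$, the sample complexity of separable private learners for $\PARITY_n$ and for $\THR_n$ is $\Theta(n/(\alpha\eps))$.
\end{corollary}

\begin{proof}
For the upper bound, measure each copy in the computational basis and run the classical learner. For the lower bound, we may assume $T\le n/(\alpha\eps)$. Each of the two classes contains the same class on its leading $\lceil n/2\rceil$ bits, padded with $\ell=\lfloor n/2\rfloor$ irrelevant bits. For $C'$ large enough, Theorem~\ref{thm:sep} applies.
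\end{proof}

For example, with $\alpha=\sqrt\eps$ and $n\ge2C'\log(1/\eps)$, parities need $\Theta(n/\eps^{3/2})$ copies with separable measurements and $\Theta(n/\eps)$ copies with entangled ones.

\section{Discussion and future work}

As in~\cite{AR,AGY}, the unit of privacy in this paper is one register. Our results do not cover the setting in which all copies are prepared from one classical database, so that a single record influences every register.

For general classes, the two bounds in Theorem~\ref{thm:main} differ by a factor $O(\log(1/\eps))$ when $\alpha\le\sqrt\eps$. This is the same gap as in the classical bounds of Theorem~\ref{thm:known}. For larger $\alpha$ they differ by at most $O(\log^2(1/\eps))$. We do not know whether $\Qc(\Cc)=\Theta(\sqrt\eps\,\Rc(\Cc))$ for every class when $\alpha\le\sqrt\eps$.

We have not considered running time. Purification with one output has polynomial-size circuits~\cite{LFISC}, but the exponential mechanism is inefficient in general. It would be interesting to know which efficient learners are stable in the sense of~\eqref{eq:stable}. Finally, Theorem~\ref{thm:amp} is not specific to learning. It may be useful for other statistical tasks in which only a small part of the sample affects the answer.

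\end{document}
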